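# Sharp learning-rate thresholds for the conjugate gradient method in feedforward neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Polak–Ribière–Polyak (PRP) method with a constant learning rate is known to converge for rates below $1/(4L)$, where $L$ is a Lipschitz constant of the gradient. We show that this barrier is caused by negative curvature. If the Hessian of the error function lies between $-\mu I$ and $LI$, batch PRP learning converges for every rate up to $\min\{1/(4\mu),\,15/(16L+28\mu)\}$, although some of its directions may point uphill. For $\mu\ge L/2$ this is the exact threshold: every larger rate admits a periodic orbit. For convex objectives the bound is $15/(16L)$, and every rate above $1/L$ admits divergence. We also find the exact threshold for monotonicity when $(\sqrt2-1)L\le\mu\le L$. For analytic activations, bounded weight sequences converge with no condition on the stationary set. Finally, we show that a convergence theorem stated for cyclic PRP learning is false, and we repair it by capping the conjugate term.

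**Keywords:** conjugate gradient, PRP, constant learning rate, sharp threshold, feedforward neural networks

## 1. Introduction

Conjugate gradient methods add a multiple of the previous direction to the negative gradient. They need little more memory than steepest descent, which makes them attractive for training neural networks. The coefficient of Polak and Ribière (1969) and Polyak (1969) is a common choice, but its convergence is delicate. Powell (1984) showed that the method can fail on nonconvex functions even when each step ends at a local minimizer along the search line. For strongly convex functions and exact line search, worst-case rates were obtained by Das Gupta, Freund, Sun, and Taylor (2023).

A line search can be avoided by computing the step from the current gradient and direction (Sun & Zhang, 2001), or by fixing it in advance. Dai and Yuan (2000) proved that PRP converges with a constant step below $1/(4L)$; see also Hager and Zhang (2006) and the refinement by Dai (2011). Their argument bounds the ratio of the direction norm to the gradient norm through the recursion $r\mapsto1+\eta Lr^2$, where $\eta$ is the step. As far as we know, no convergence theorem for general smooth objectives, convex or not, has gone beyond $1/(4L)$.

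Wang, Wu, and Zurada (2011) studied three PRP algorithms for three-layer networks: batch (BCG), cyclic (CCG) and almost cyclic (ACCG). Their Theorem 3.1 treats BCG with bounded weights and

$$\eta<\frac{2L+1}{(3L+1)^2}\le\frac1{4L}.$$

It gives monotonicity of the error and *weak convergence*, meaning that the gradient tends to zero. Under a condition on the stationary set it also gives *strong convergence*, meaning that the weights converge. Their Theorem 3.2 states weak and strong convergence for CCG and ACCG with diminishing rates.

We use separate upper and lower curvature bounds, $L$ and $-\mu$, as Rotaru, Glineur, and Patrinos (2026) do for gradient descent. Our contributions are as follows.

A) *BCG converges for rates up to 3.75 times the classical bound.*

The earlier proofs need every direction to point downhill, which fails in part of the new range. We confine the directions to a non-circular invariant region and use a Lyapunov function in place of the error.

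B) *The new bound is exact for $\mu\ge L/2$, and within a factor $16/15$ of exact for convex objectives.*

For $\eta>1/(4\mu)$ we construct an analytic network on which BCG is periodic. One-dimensional cycles were used in a similar way for the heavy-ball method by Lessard, Recht, and Packard (2016). For $\eta>1/L$ we construct a strongly convex function on which BCG diverges, although gradient descent converges on it for all rates below $2/L$.

C) *Monotonicity has its own threshold.*

It equals $L/(L+\mu)^2$ when $(\sqrt2-1)L\le\mu\le L$. Thus for $L/2\le\mu<L$ both thresholds are known exactly, and they differ. We claim no novelty for the descent threshold or for weak convergence in the classical case $\mu=L$.

D) *Theorem 3.2 of Wang et al. is false as stated, but its conclusions hold once the conjugate term is capped.*

The counterexample has two quadratic sample errors. By contrast, incremental methods with a fixed momentum coefficient converge without a cap (Qiu, Ma, & Milzarek, 2026).

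Section 2 describes the algorithms and Section 3 states the results. Section 4 contains the proofs, and Section 5 concludes.

## 2. Algorithms

### 2.1. The network

Let $(x^j,O^j)\in\mathbb R^p\times\mathbb R$, $0\le j<J$, be training samples. A network with $n$ hidden units, activations $f,g$ and weights $w=(u_1,\dots,u_n,v_1,\dots,v_n)$ has outputs and error

$$y^j(w)=f\Big(\sum_{i=1}^n u_i\,g(v_i\cdot x^j)\Big),\qquad E=\sum_{j=0}^{J-1}E_j,\qquad E_j=\tfrac12(O^j-y^j)^2. \tag{1}$$

### 2.2. BCG

Write $h^m=\nabla E(w^m)$ and fix $\eta>0$. Starting from $w^0$ and $d^0=-h^0$, set

$$w^{m+1}=w^m+\eta d^m,\qquad d^{m+1}=-h^{m+1}+\beta^{m+1}d^m,\qquad \beta^{m+1}=\frac{h^{m+1}\cdot(h^{m+1}-h^m)}{\|h^m\|^2}. \tag{2}$$

If $h^m=0$, then $d^m=0$ and the sequence is kept constant from then on.

### 2.3. CCG and ACCG

Cycle $m$ consists of the steps $mJ\le k<(m+1)J$. It has rate $\eta_m>0$ and uses each sample once. The order is fixed for CCG and may change between cycles for ACCG. If step $k$ uses sample $j$, put $h=\nabla E_j(w^k)$ and $h^-=\nabla E_j(w^{k-1})$. Then

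$$d^k=-h+\beta^kd^{k-1},\qquad \beta^k=\frac{h\cdot(h-h^-)}{\|h^-\|^2},\qquad w^{k+1}=w^k+\eta_md^k, \tag{3}$$

with $\beta^0=0$. The *capped* version multiplies $\beta^k$ by the largest $\vartheta\in[0,1]$ such that $\|\vartheta\beta^kd^{k-1}\|\le\|h\|$. It sets $\beta^k=0$ if $h^-=0$.

## 3. Main Results

The batch results apply to any function $E$ satisfying the following assumptions.

**(H1)** $E\ge0$, and $\nabla E$ is locally Lipschitz.

**(H2)** There are $L>0$, $\mu\ge0$ and an open set $U$ such that $-\mu I\preceq\nabla^2E\preceq LI$ almost everywhere in $U$. Moreover, either $U\supset\{w:E(w)\le E(w^0)\}$, or $U$ is convex and contains all iterates.

For the network (1), (H1) holds when $f'$ and $g'$ are locally Lipschitz. We use the convention $1/0=\infty$.

**Theorem 3.1.** *Assume (H1), (H2) and*

$$0<\eta\le\eta_*:=\min\Big\{\frac1{4\mu},\ \frac{15}{16L+28\mu}\Big\}. \tag{4}$$

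*Then BCG has the following properties.*

*a. $E(w^m)\le E(w^0)$ for all $m$, and $E(w^m)$ converges.*

*b. $\sum_{m\ge0}\|\nabla E(w^m)\|^2\le24E(w^0)/\eta$. In particular, $\nabla E(w^m)\to0$.*

*c. If $E$ is real analytic, then either $\|w^m\|\to\infty$, or $\sum_m\|w^{m+1}-w^m\|<\infty$ and $w^m$ converges to a stationary point.*

*d. If the iterates lie in a compact set whose stationary points form a totally disconnected set, then $w^m$ converges to a stationary point.*

**Theorem 3.2.** *Assume (H1), (H2) and $\mu\le L$, and define*

$$\eta_{\rm mon}=\begin{cases}L/(L+\mu)^2,&\mu\ge(\sqrt2-1)L,\\[2pt] (L-\mu)(3L+\mu)/(4L^3),&\mu<(\sqrt2-1)L.\end{cases}$$

*Then $1/(4L)\le\eta_{\rm mon}\le\eta_*$. If $0<\eta\le\eta_{\rm mon}$, BCG satisfies $E(w^{m+1})\le E(w^m)$ for all $m$.*

**Theorem 3.3.** *Let $L>0$ and $\mu\ge0$. The following examples exist, each satisfying (H1) and (H2) with $U$ the whole space.*

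*1) For every $\eta>1/(4\mu)$, a network (1) with real analytic activations on which BCG has a periodic orbit containing no stationary point.*

*2) For every $\eta>1/L$, a strongly convex $E\in C^\infty(\mathbb R^2)$ on which BCG satisfies $\|\nabla E(w^m)\|\to\infty$ for a nonempty open set of initial points.*

*3) For $\mu\le L$ and every $\eta>L/(L+\mu)^2$, a function of one variable on which some step of BCG increases $E$.*

**Theorem 3.4.** *Consider networks (1) with locally Lipschitz $f',g'$, and rates with $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$.*

*1) There is such a network with a bounded CCG sequence along which $E(w^k)$ does not converge and $\nabla E(w^k)\not\to0$. The number $\sup_m\eta_m$ can be arbitrarily small.*

*2) Along every bounded sequence of capped CCG or capped ACCG, $E(w^k)$ converges and $\nabla E(w^k)\to0$. Under the condition in Theorem 3.1d, the weights converge.*

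We add four remarks.

(I) In the setting of Wang et al., take $L$ to be a Lipschitz constant of $\nabla E$ on a convex open set containing the weights. Then (H2) holds with some $\mu\le L$. Their condition on the stationary set is that its coordinate projections have no interior points, which makes it totally disconnected. Hence Theorems 3.1 and 3.2 contain their batch theorem. The first alternative in (H2) assumes nothing about the iterates.

(II) For twice differentiable activations,

$$\nabla^2E=\sum_j\nabla y^j(\nabla y^j)^T+\sum_j(y^j-O^j)\nabla^2y^j.$$

The negative curvature is therefore at most $(2E\sum_j\|\nabla^2y^j\|^2)^{1/2}$. So $\mu\ll L$ is the natural regime for a network that fits its data well.

(III) For $\mu\ge L/2$ we have $\eta_*=1/(4\mu)$. In this case weak convergence holds for all admissible problems **if and only if** $\eta\le1/(4\mu)$, even among analytic networks with bounded weights. For $\mu<L/2$ the threshold lies between $\eta_*$ and $\min\{1/(4\mu),1/L\}$. These bounds differ by a factor of at most $23/15$, and by $16/15$ at $\mu=0$. The example in Theorem 3.3(2) has unbounded iterates, and we do not claim that it has the form (1).

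(IV) Theorems 3.1 and 3.2 remain true if each $\beta^m$ is multiplied by an arbitrary $\vartheta_m\in[0,1]$, and we prove them in this form. This covers the truncation $\max\{\beta^m,0\}$ and every restart rule.

## 4. Proofs

Subsection 4.1 proves Theorems 3.1 and 3.2. Subsections 4.2 and 4.3 prove Theorems 3.3 and 3.4.

### 4.1. Convergence Proof for BCG

Put $z^m=-d^m$ and $e^m=z^m-h^m$. Then $e^0=0$ and $e^{m+1}=\vartheta_{m+1}\beta^{m+1}z^m$. For a single step we drop the index $m$, mark index $m+1$ by a prime, and write $\beta=\beta^{m+1}$ and $\vartheta=\vartheta_{m+1}$. When $h\ne0$, set

$$s=\frac{\|e\|}{\|h\|},\qquad \omega=\frac{e\cdot h}{\|h\|^2},\qquad R=\frac{\|z\|^2}{\|h\|^2}=1+2\omega+s^2.$$

If $h=0$, then $e=z=0$ and there is nothing to estimate. Call step $m$ *regular* if the segment $[w^m,w^{m+1}]$ lies in $U$.

**Lemma 4.1.** *If $[w,\tilde w]\subset U$, then $\nabla E(\tilde w)-\nabla E(w)=H(\tilde w-w)$ for a symmetric $H$ with $-\mu I\preceq H\preceq LI$, and*

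$$E(\tilde w)\le E(w)+\nabla E(w)\cdot(\tilde w-w)+\tfrac L2\|\tilde w-w\|^2.$$

PROOF. Mollifications of $E$ with small radius satisfy the Hessian bounds on the segment. Both claims hold for them, with $H$ the mean Hessian on the segment. Let the radius tend to zero along a subsequence on which these matrices converge. □

Suppose that $\eta\mu\le a\le b$ and $\eta L\le b$. Write $\alpha=b-a$ and $\delta=b+a$. By Lemma 4.1, a regular step satisfies

$$h'=h-Az,\qquad 2A=\alpha I+\delta C,\qquad\|C\|\le1,\qquad\|A\|\le b. \tag{5}$$

**Lemma 4.2.** *Let $N>0$. If a step is regular and $NR\le1$, then*

$$2Ns'^2+\alpha\omega'\le\delta s'. \tag{6}$$

PROOF. By (2) and (5), $\beta\|h\|^2=-h'\cdot Az$. Since $e'=\vartheta\beta z$,

$$2N\|e'\|^2\le2\vartheta\beta^2\|h\|^2=-2h'\cdot Ae'\le-\alpha\,h'\cdot e'+\delta\|h'\|\|e'\|.$$

Divide by $\|h'\|^2$. □

Until the end of the proof of Theorem 3.1, assume (4). Put $t=4\eta\mu\in[0,1]$ and

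$$a=\frac t4,\quad b=\frac{15-7t}{16},\quad N=\frac{10-6t}{16},\quad\text{so that}\quad\alpha=\frac{15-11t}{16},\quad\delta=\frac{15-3t}{16}.$$

Then $\eta\mu=a\le b$, and (4) gives $\eta L\le b$.

**Lemma 4.3.** *If steps $0,\dots,m-1$ are regular, then at index $m$*

$$\alpha(R-1)\le2\delta s-(4N-\alpha)s^2,\qquad R\le1/N\le4. \tag{7}$$

PROOF. At $m=0$ we have $s=0$ and $R=1$. If (7) holds at one index, then (6) and the identity $R-1=2\omega+s^2$ give the first inequality at the next index. Maximizing over $s$ yields

$$R-1\le\frac{\delta^2}{\alpha(4N-\alpha)}.$$

This is at most $1/N-1$, because

$$16^3\big[\alpha(4N-\alpha)(1-N)-N\delta^2\big]=48t(1-t)(35-19t)\ge0.\qquad\square$$

**Lemma 4.4.** *If steps $0,\dots,m$ are regular, then $\beta\ge-1/4$. If also $R\ge1$, then $\beta\le31/32$.*

PROOF. Divide all vectors by $\|h\|$, so that $\|h\|=1$. Then $4\beta+1=\|2h'-h\|^2$, which gives the lower bound.

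By (5), $2h'-h=(h-\alpha z)-\delta Cz$. Since $2h\cdot z=1+R-s^2$,

$$\|h-\alpha z\|^2=1-\alpha+\alpha s^2-\alpha(1-\alpha)R.$$

The inequality $(X+Y)^2\le\frac94X^2+\frac95Y^2$ now gives

$$\tfrac49(4\beta+1)\le(1-\alpha)^2+\tfrac45\delta^2+\alpha s^2+c(R-1),\qquad c=\tfrac45\delta^2-\alpha(1-\alpha).$$

Let $\Lambda=21/20$. The function $c-\Lambda\alpha$ is convex in $t$, negative at $t=0$ and zero at $t=1$. Hence $c\le\Lambda\alpha$. Put

$$D=\Lambda(4N-\alpha)-\alpha=\frac{225-53t}{320}>0.$$

Using $R\ge1$ and (7), we obtain

$$\tfrac49(4\beta+1)\le(1-\alpha)^2+\tfrac45\delta^2+2\Lambda\delta s-Ds^2\le(1-\alpha)^2+\tfrac45\delta^2+\frac{\Lambda^2\delta^2}{D}.$$

The last expression is convex in $t$, since $\alpha,\delta,D$ are affine and $D>0$. Its values at $t=0$ and $t=1$ are

$$\frac1{256}+\frac{45}{64}+\frac{441}{320}\qquad\text{and}\qquad\frac9{16}+\frac9{20}+\frac{3969}{3440}.$$

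Both are less than $13/6$. Thus $4\beta+1\le39/8$. □

The next estimate takes the place of the usual descent condition.

**Lemma 4.5.** *If steps $0,\dots,m$ are regular, then*

$$\|e'\|^2\le\tfrac{11}{12}\|h'\|^2+(1-b)\|z\|^2. \tag{8}$$

PROOF. Normalize $\|h\|=1$ and put $P=\|h'\|^2$. It suffices to show that $\beta^2R\le\frac{11}{12}P+(1-b)R$.

If $R\le1$, then $\beta^2R=(h'\cdot Az)^2R\le b^2P\le\frac{11}{12}P$.

If $\beta\le1/4$, then $\beta^2\le1/16\le1-b$ by Lemma 4.4.

In the remaining case, Lemma 4.4 gives $1/4<\beta\le31/32$. Moreover,

$$P=1+2\beta-\|h'-h\|^2\ge1+2\beta-b^2R.$$

It is therefore enough to prove

$$R\big(\beta^2+\tfrac{11}{12}b^2+b-1\big)\le\tfrac{11}{12}(1+2\beta).$$

Since $R\le1/N$, this follows from

$$\Psi(t,\beta):=\tfrac{11}{12}\big(N(1+2\beta)-b^2\big)+1-b-\beta^2\ge0.$$

The function $\Psi$ is concave in each variable separately. Its minimum on $[0,1]\times[\frac14,\frac{31}{32}]$ is thus attained at a corner, and the corner values are positive:

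| | $\beta=1/4$ | $\beta=31/32$ |
|---|---|---|
| $t=0$ | $55/1024$ | $1/768$ |
| $t=1$ | $53/96$ | $17/3072$ |

This proves (8). □

**Lemma 4.6.** *Every step is regular, and the quantity*

$$\Phi_m=E(w^m)+\frac\eta2\|e^m\|^2-\frac{11\eta}{24}\|h^m\|^2$$

*satisfies*

$$E(w^{m+1})\le\Phi_m,\qquad\Phi_{m+1}\le\Phi_m-\frac\eta{24}\|h^m\|^2. \tag{9}$$

PROOF. Suppose the claims hold for all steps before step $m$. Since $\Phi_0\le E(w^0)$, both $E(w^m)$ and $\Phi_m$ are at most $E(w^0)$. Define

$$q(\tau)=E(w^m)-\tau\eta\,h\cdot z+\tfrac12\tau^2\eta b\|z\|^2.$$

By Lemma 4.1, $E(w^m-\tau\eta z)\le q(\tau)$ as long as the segment traversed stays in $U$. Also,

$$\begin{aligned}q(1)&=E(w^m)-\frac\eta2\big(\|h\|^2-\|e\|^2+(1-b)\|z\|^2\big)\\&=\Phi_m-\frac\eta{24}\|h\|^2-\frac\eta2(1-b)\|z\|^2.\end{aligned} \tag{10}$$

Since $q$ is convex, $q\le E(w^0)$ on $[0,1]$.

If $U$ is convex and contains the iterates, step $m$ is regular. Otherwise $U$ contains the initial sublevel set. A first point of the segment outside $U$ would satisfy $E\le E(w^0)$ by continuity, which is impossible. So the step is regular in either case, and $E(w^{m+1})\le q(1)$. Now (8) and (10) give (9). □

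**Proof of Theorem 3.1a and b.** By (9), $\Phi_m$ is nonnegative and nonincreasing, and $E(w^{m+1})\le\Phi_0\le E(w^0)$. Summing (9) proves b. By (7), $\|z^m\|\le2\|h^m\|$, so $\|e^m\|\le3\|h^m\|$ and

$$|\Phi_m-E(w^m)|\le5\eta\|h^m\|^2\to0. \tag{11}$$

Hence $E(w^m)$ converges to $E^*=\lim\Phi_m$. □

**Proof of Theorem 3.1c.** We adapt the argument of Absil, Mahony, and Andrews (2005) to $\Phi_m$. We may assume that no $h^m$ vanishes, so that $\Delta_m=\Phi_m-E^*>0$. If $\|w^m\|\not\to\infty$, there is a cluster point $w^*$. It is stationary, and $E(w^*)=E^*$.

The inequality of Łojasiewicz (1965) provides $\theta\in[\frac12,1)$, a constant $C_1$ and a ball $B$ about $w^*$ on which $|E-E^*|^\theta\le C_1\|\nabla E\|$. The gradient is bounded on $B$ and $2\theta\ge1$, so (11) gives $\Delta_m^\theta\le C_2\|h^m\|$ whenever $w^m\in B$. For such $m$, concavity and (9) yield

$$\Delta_m^{1-\theta}-\Delta_{m+1}^{1-\theta}\ge\frac{(1-\theta)\eta}{24C_2}\|h^m\|\ge\frac1{C_3}\|w^{m+1}-w^m\|,\qquad C_3=\frac{48C_2}{1-\theta}.$$

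Choose $m$ so that $\|w^m-w^*\|+C_3\Delta_m^{1-\theta}$ is less than the radius of $B$. By induction and telescoping, all later iterates stay in $B$ and their path has finite length. They therefore converge to $w^*$. □

**Proof of Theorem 3.1d.** The sequence is bounded and its increments tend to zero, so its cluster set is connected. By b, that set consists of stationary points. It is therefore a single point. □

**Proof of Theorem 3.2.** Put $\kappa=\mu/L$, and now take $N=b=L\eta_{\rm mon}$ and $a=\kappa b$. Clearly $1/4\le b\le3/4$.

We first check that $\eta_{\rm mon}\le\eta_*$. If $\kappa\ge\sqrt2-1$, this follows from $(1+\kappa)^2\ge4\kappa$ and

$$15(1+\kappa)^2-(16+28\kappa)=(5\kappa-1)(3\kappa+1)\ge0.$$

For smaller $\kappa$, the second term in (4) is the minimum, and

$$(1-\kappa)(3+\kappa)(16+28\kappa)\le48+52\kappa-72\kappa^2<60.$$

Thus all steps are regular by Lemma 4.6.

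We show by induction that $s\le1$ and $R\le1/b$. This is true at $m=0$. At the next index write $\omega=s(1-2\zeta)$ with $\zeta\in[0,1]$. Lemma 4.2 gives

$$0\le s\le\kappa+(1-\kappa)\zeta\le1.$$

The expression $R=(1+s)^2-4s\zeta$ is convex in $s$. It equals $1$ at $s=0$, and at $s=\kappa+(1-\kappa)\zeta$ it equals

$$(1+\kappa)^2+2(1-2\kappa-\kappa^2)\zeta-(1-\kappa)(3+\kappa)\zeta^2.$$

For $\kappa\ge\sqrt2-1$ this is at most $(1+\kappa)^2$. Otherwise its maximum over $\zeta\in\mathbb R$ is $4/((1-\kappa)(3+\kappa))$. In both cases $R\le1/b$, which completes the induction.

The first line of (10) bounds $E(w^{m+1})$ for any $b\ge\eta L$. Since $s\le1$ and $b\le1$, the error does not increase. □

### 4.2. Optimality Proof for BCG

Rate $\eta$ on $E$ generates the same weights as rate $1$ on $\varphi=\eta E$. We therefore use rate $1$ and construct $\varphi$ with curvature in $[-\eta\mu,\eta L]$. Each $\varphi$ will be bounded below, so adding a constant makes it positive.

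In one variable, write $x_m$ for the iterates and $d_m$ for the directions. Put $G=-\varphi'$, $G_m=G(x_m)$ and $r_m=d_m/G_m$. If $G_{m+1}=\tau G_m$, then $\beta^{m+1}=\tau(\tau-1)$. Consequently,

$$G_{m+1}=G_m+c\,d_m\ne0\quad\Longrightarrow\quad r_{m+1}=1+c\,r_m^2. \tag{12}$$

Both one-dimensional examples start at $x_0=0$ and use

$$G(x)=1\ \ (x\le0),\qquad G(x)=1+ax\ \ (0\le x\le x_k), \tag{13}$$

with $a$ and $k$ to be chosen. Thus $r_0=1$ and $r_{m+1}=1+ar_m^2$ for $m<k$.

**Proof of Theorem 3.3(1).** Fix $a\in(1/4,\eta\mu)$. Then $r_{m+1}-r_m\ge1-1/(4a)>0$. Put $\Gamma=G_k=1+ax_k$ and $\ell=d_k=r_k\Gamma$. As $k\to\infty$, we have $\Gamma\to\infty$, $\Gamma=o(\ell)$ and $x_k=o(\ell)$.

For a parameter $\tau\in[3,4]$, prescribe

$$G(x_{k+1})=\Gamma/2,\qquad G(x_{k+2})=\tau\Gamma/2.$$

The corresponding coefficients are $-1/4$ and $\tau(\tau-1)$. Uniformly in $\tau$,

$$x_{k+1}=\ell+o(\ell),\qquad x_{k+2}=\tfrac34\ell+o(\ell),\qquad x_{k+3}=\tfrac14\big(3-\tau(\tau-1)\big)\ell+o(\ell).$$

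For large $k$ we get $x_{k+3}<0$, so $G_{k+3}=1$ and $\beta^{k+3}=O(1/\Gamma)$. Hence $x_{k+4}=x_{k+3}+o(\ell)<0$. It follows that $\beta^{k+4}=0$ and $d_{k+4}=1$.

The point $x_{k+4}$ depends continuously on $\tau$, and moves from $-\frac34\ell+o(\ell)$ to $-\frac94\ell+o(\ell)$. Choose $\tau$ so that it is a negative integer. The iteration then takes unit steps with zero coefficient until it reaches $x=0$ with $d=1$. This is the initial state, so the orbit is periodic. On the orbit, $G\ge1$.

Extend $G$ linearly between the nodes $x_k<x_{k+2}<x_{k+1}$, and with slope $-\eta L/2$ beyond $x_{k+1}$. The two interpolating slopes are $O(\Gamma/\ell)$. So for large $k$ all slopes lie in $[-\eta L/2,a]$.

Convolution with a narrow Gaussian preserves these slope bounds, makes $G$ analytic, and changes it by a uniformly small amount. Restore its values at the finitely many orbit points by adding $Q(x)e^{-x^2}$, where $Q$ is an interpolating polynomial of fixed degree. This correction tends to zero in $C^1(\mathbb R)$ as the Gaussian narrows. We obtain an analytic $G$ with the same orbit and $-\eta L<G'<\eta\mu$. Since $G\ge1/2$ on the negative axis and $G(x)\to-\infty$ as $x\to+\infty$, we may take $\varphi>0$.

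Finally, take $n=p=J=1$, zero input and target, any analytic $g$ with $g(0)=1$, and $f=\sqrt{2\varphi/\eta}$. The network error is $E(u,v)=\varphi(u)/\eta$, as required. □

**Proof of Theorem 3.3(3).** Put $a=\eta\mu$, $b=\eta L$ and $\kappa=\mu/L$, so that $b>(1+\kappa)^{-2}$. The sequence $r_{m+1}=1+ar_m^2$ is nondecreasing. If $br_m^2\le1$ for all $m$, its limit $r$ satisfies $r=1+\kappa K$ with $K=br^2\le1$. Then

$$b=\frac{K}{(1+\kappa K)^2}\le\frac1{(1+\kappa)^2},$$

a contradiction. So $br_k^2>1$ for some $k$.

Continue (13) beyond $x_k$ with slope $-(1+\varepsilon)/r_k^2$. For small $\varepsilon>0$ this slope lies in $(-b,0)$, and $G_{k+1}\ne0$. By (12), $r_{k+1}=-\varepsilon$. The lower curvature bound gives

$$\varphi(x_{k+2})-\varphi(x_{k+1})\ge G_{k+1}^2\big(\varepsilon-a\varepsilon^2/2\big)>0.\qquad\square$$

For the convex example let $b=\eta L>1$. Call $\varphi\in C^\infty(\mathbb R^2)$ *admissible* if all its Hessian eigenvalues lie in one compact subset of $(0,b)$.

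**Lemma 4.7.** *Let $\varphi$ be admissible and quadratic near its minimizer $0$. Let $\mathcal O$ be a neighborhood of $0$, and let $A$ be symmetric with spectrum in $(0,b)$. There are a ball $B$ about $0$ and $c\in(0,1]$ with the following property. For every small vector $\gamma$ and every symmetric $A'$ close to $A$, some admissible $\tilde\varphi$ satisfies*

$$\tilde\varphi=\varphi\ \text{ outside }\mathcal O,\qquad\nabla\tilde\varphi(w)=\gamma+A'w\ \text{ on }B,\qquad\nabla^2\tilde\varphi\succeq cI.$$

PROOF. Let $H=\nabla^2\varphi(0)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\psi(w)=\chi(\sigma\log\|w\|)$ and $\psi(0)=1$. For small $\sigma>0$, the support of $\psi$ lies in $\mathcal O$ and in the region where $\varphi$ is quadratic. On that region, the Hessian of

$$\varphi+\tfrac12\psi\,w^T(A-H)w$$

is $(1-\psi)H+\psi A+O(\sigma)$, uniformly in $w$. Fix $\sigma$ so small that this function is admissible, and let $B$ be a ball on which $\psi=1$. Now add $\psi(w)\big(\gamma\cdot w+\frac12w^T(A'-A)w\big)$. Its $C^2$ norm tends to zero as $(\gamma,A')\to(0,A)$. □

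**Proof of Theorem 3.3(2).** We first make the ratio $r=\|z\|/\|h\|$ exceed $5$ by a sequence of steps that almost hit the minimizer. We then show that it grows without bound.

*Step 1: inserting one more step.* Fix $w^0\ne0$. Say that an admissible $\varphi$ *lands at step $m$* if $w^{m+1}$ is the first iterate equal to its minimizer, and $\varphi$ is quadratic near that point. With $h=h^m$ and $z=z^m$, define the *shape* of the landing by

$$\xi=\frac{h\cdot z}{\|h\|^2},\qquad\zeta=\frac{|\det(h,z)|}{\|h\|^2}.$$

The function $\|w\|^2/2$ lands at step $0$ with shape $(1,0)$.

Suppose $\varphi$ lands with $\xi>0$, and translate its minimizer to $0$. Choose an orthonormal basis $\mathbf i,\mathbf j$ such that $z/\|h\|=r\mathbf i$ and $h/\|h\|=(\xi\mathbf i+\zeta\mathbf j)/r$. For $0\le\theta<\pi/2$, put

$$\nu=\sin\theta\,\mathbf i+\cos\theta\,\mathbf j,\qquad\lambda=\xi\sin\theta+\zeta\cos\theta.$$

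If the gradient at $0$ is changed to $\varepsilon\nu$ with $\varepsilon>0$, then (2) gives

$$z^{m+1}=\varepsilon q_\varepsilon,\qquad q_\varepsilon=\nu+\frac{\varepsilon-\nu\cdot h}{\|h\|^2}\,z,\qquad q_0=\nu-\lambda\mathbf i.$$

As $\varepsilon\to0$, the shape of $(h^{m+1},z^{m+1})$ tends to

$$\xi'=1-\lambda\sin\theta,\qquad\zeta'=\lambda\cos\theta. \tag{14}$$

Suppose $\xi'>1/b$, and fix $0<\rho<b-1/\xi'$. For small $\varepsilon\ge0$, the matrix

$$A_\varepsilon=\frac{\nu\nu^T}{\nu\cdot q_\varepsilon}+\rho\Big(I-\frac{q_\varepsilon q_\varepsilon^T}{\|q_\varepsilon\|^2}\Big)$$

has spectrum in $(0,b)$ and satisfies $A_\varepsilon q_\varepsilon=\nu$. Apply Lemma 4.7 with $A=A_0$, $A'=A_\varepsilon$ and $\gamma=\varepsilon\nu$, choosing $\mathcal O$ with closure disjoint from $w^0,\dots,w^m$. For small $\varepsilon$, the next iterate $-\varepsilon q_\varepsilon$ lies in the interior of $B$ and has zero gradient. The new function thus lands at step $m+1$, with shape arbitrarily close to (14).

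*Step 2: reaching $\zeta>5$.* Uniformly for $\xi\in[\frac12,2]$ and $\zeta\in[0,5]$, (14) gives

$$\xi'=1+O(\theta),\qquad\zeta'=\zeta+\xi\theta+O(\theta^2).$$

Since $b>1$, one fixed small $\theta>0$ ensures that $\max\{\frac12,\frac1b\}<\xi'<2$ and $\zeta'>\zeta+\theta/4$. Finitely many applications of Step 1 therefore give a landing with $\zeta>5$.

*Step 3: divergence.* Suppose a step satisfies $\|h'-h\|\ge c\|z\|$ and $cr\ge5$, where $0<c\le1$. Then $\|h'\|\ge4\|h\|$, and so

$$\beta\ge\frac{\|h'\|(\|h'\|-\|h\|)}{\|h\|^2}\ge3\frac{\|h'\|}{\|h\|}.$$

Using $\|z'\|\ge\beta\|z\|-\|h'\|$, we conclude that

$$\|h'\|\ge4\|h\|,\qquad r'\ge3r-1\ge2r. \tag{15}$$

Take the landing from Step 2 and put $\theta=0$, so that $\|q_0\|=\sqrt{1+\zeta^2}>5$. Apply Lemma 4.7 with $A=A'=I$ and $\gamma=\varepsilon\nu$. The resulting $B$ and $c$ do not depend on $\varepsilon$. Fix $K$ with $2^K>1/c$.

For the gradient field $\varepsilon\nu+w$ and small $\varepsilon$, (15) applies with $1$ in place of $c$. No gradient vanishes, and after $K$ steps $r>5/c$. These $K$ steps have length $O(\varepsilon)$, because the recursion for $(h,z)$ is continuous and homogeneous of degree one, and it starts from $\varepsilon(\nu,q_\varepsilon)$. For small $\varepsilon$ they stay in $B$, so they are also steps for $\tilde\varphi$.

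From then on, $\nabla^2\tilde\varphi\succeq cI$ makes (15) applicable at every step. Hence $\|h^m\|\to\infty$. The strict inequality $r>5/c$ at a fixed index persists under small changes of $w^0$, which gives an open set of divergent initial points. □

### 4.3. Proof for CCG and ACCG

The induction in Lemma 4.9 of Wang et al. bounds $d^{k-1}$ by the gradient of the sample used at step $k-1$. The denominator of $\beta^k$, however, involves the sample used at step $k$, whose gradient may be much smaller. The following example exploits this.

**Proof of Theorem 3.4(1).** Take $n=p=1$, the identity for $f$, a smooth $g$ with $g(0)=1$, and two samples with zero inputs and targets $1$ and $-1$. Only the output weight changes, and we call it $w$. Then

$$E_0=\tfrac12(w-1)^2,\qquad E_1=\tfrac12(w+1)^2,\qquad E=w^2+1.$$

A cycle with rate $\eta$ maps the state $(w,d)$ to $(w_2,d_2)$, where

$$\begin{aligned}w_1&=w+\eta d,& d_1&=(w_1+1)\Big(\frac{\eta d^2}{(w+1)^2}-1\Big),\\ w_2&=w_1+\eta d_1,& d_2&=(w_2-1)\Big(\frac{\eta d_1^2}{(w_1-1)^2}-1\Big).\end{aligned}$$

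We combine three kinds of motion.

*Slow motion.* Fix a state with $|w|>1$, and a point $x$ strictly between $w$ and $\operatorname{sign}w$. Use a small constant rate. After the first cycle, and inductively until $x$ is reached,

$$d=1-w+O(\eta),\qquad w_2=(1-2\eta)w+O(\eta^2).$$

As $\eta\to0$, the state on reaching $x$ tends to $(x,1-x)$. The sum of the rates used tends to $\frac12\log(w/x)$, where $w$ is the starting point. The sum of their squares tends to zero.

*Jump to the right.* Start from $(-1-\varepsilon,2+\varepsilon)$ and use one cycle with $\eta=\varepsilon^{2/3}$. As $\varepsilon\to0$, we have $w_1+1\sim2\eta$ and $\eta d_1\to8$. Thus $w_2\to7$.

*Jump to the left.* Start from $(1+\varepsilon,-\varepsilon)$ and use two cycles with $\eta=\varepsilon^{2/3}$. In the first,

$$w_1-1\sim\varepsilon,\qquad d_1\to-2,\qquad w_2-1\sim-2\eta,\qquad\eta d_2\to-8.$$

In the second, $w_1\to-7$ and $\eta d_1\to-96$, so $w_2\to-103$.

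For fixed small $\varepsilon$ no denominator vanishes, so each jump depends continuously on its starting state. Slow motion can approximate that state as closely as needed.

Start at $w^0=-103$ and repeat the following round: move slowly toward $-1$, jump right, move slowly toward $1$, and jump left. In round $i$, choose $\varepsilon$ and then the slow rates so small that the squared rates sum to at most $2^{-i}$, all rates are below any prescribed bound, and all weights lie in $[-104,8]$. The rates in each round sum to at least $1$. Hence $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$, while the weights return infinitely often near both $7$ and $-103$. □

**Proof of Theorem 3.4(2).** On a ball containing the iterates, let every $\nabla E_j$ be $K$-Lipschitz and bounded in norm by $D/2$. The cap gives $\|d^k\|\le D$.

Consider a step in cycle $m\ge1$. Let $e$ be its capped conjugate term, and put $\sigma=\|h-h^-\|\le KD(\eta_{m-1}+\eta_m)$. If $\|h\|\le2\sigma$, then $\|e\|^2\le\|h\|^2\le\sigma D$. Otherwise $\|h^-\|\ge\|h\|/2$, so $\|e\|\le4\sigma D/\|h\|$. Since $\|e\|\le\|h\|$, both cases give

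$$\|e\|^2\le4\sigma D.$$

The rest is the standard argument for gradient methods with errors (cf. Bertsekas & Tsitsiklis, 2000). Write $W^m=w^{mJ}$, and let $C$ denote constants independent of $m$. Summing over a cycle gives

$$W^{m+1}=W^m-\eta_m\big(\nabla E(W^m)+\rho^m\big),\qquad\|\rho^m\|^2\le C(\eta_{m-1}+\eta_m).$$

With $a_m=\|\nabla E(W^m)\|$, it follows that

$$E(W^{m+1})\le E(W^m)-\tfrac12\eta_ma_m^2+C(\eta_{m-1}^2+\eta_m^2).$$

Thus $E(W^m)$ converges and $\sum\eta_ma_m^2<\infty$. In particular, $\liminf a_m=0$.

Also $|a_{m+1}-a_m|\le C\eta_m$. So every sufficiently late passage of $a_m$ from below $\varepsilon$ to above $2\varepsilon$ contributes at least $\varepsilon^3/(2C)$ to the convergent series. There are only finitely many such passages, and therefore $a_m\to0$.

The iterates within cycle $m$ differ from $W^m$ by $O(\eta_m)$, so both limits hold along the whole sequence. Strong convergence follows as in Theorem 3.1d. □

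## 5. Conclusion

The classical restriction $\eta<1/(4L)$ for PRP learning reflects negative curvature. When $\mu\ge L/2$, the exact condition for convergence of the batch method is $\eta\le1/(4\mu)$. When $(\sqrt2-1)L\le\mu\le L$, the exact condition for monotonicity is $\eta\le L/(L+\mu)^2$. Cyclic PRP learning can fail under the usual diminishing rates, and capping its conjugate term restores convergence.

For smaller $\mu$ we have not determined the thresholds exactly. In particular, convergence on convex objectives for $15/(16L)<\eta\le1/L$ remains open.

## References

Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16, 531–547.

Bertsekas, D. P., & Tsitsiklis, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10, 627–642.

Dai, Y. H. (2011). Convergence of conjugate gradient methods with constant stepsizes. *Optimization Methods and Software*, 26, 895–909.

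Dai, Y. H., & Yuan, Y. X. (2000). *Nonlinear conjugate gradient methods*. Shanghai Scientific and Technical Press.

Das Gupta, S., Freund, R. M., Sun, X. A., & Taylor, A. (2023). Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.

Hager, W. W., & Zhang, H. (2006). A survey of nonlinear conjugate gradient methods. *Pacific Journal of Optimization*, 2, 35–58.

Lessard, L., Recht, B., & Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 57–95.

Łojasiewicz, S. (1965). *Ensembles semi-analytiques*. IHÉS lecture notes.

Polak, E., & Ribière, G. (1969). Note sur la convergence de méthodes de directions conjuguées. *Revue Française d'Informatique et de Recherche Opérationnelle*, 3(16), 35–43.

Polyak, B. T. (1969). The conjugate gradient method in extremal problems. *USSR Computational Mathematics and Mathematical Physics*, 9, 94–112.

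Powell, M. J. D. (1984). Nonconvex minimization calculations and the conjugate gradient method. *Lecture Notes in Mathematics*, 1066, 122–141.

Qiu, J., Ma, B., & Milzarek, A. (2026). Random reshuffling with momentum: complexity bounds and last-iterate convergence. arXiv:2404.18452.

Rotaru, T., Glineur, F., & Patrinos, P. (2026). Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions. *Mathematical Programming*. arXiv:2406.17506.

Sun, J., & Zhang, J. (2001). Global convergence of conjugate gradient methods without line search. *Annals of Operations Research*, 103, 161–173.

Wang, J., Wu, W., & Zurada, J. M. (2011). Deterministic convergence of conjugate gradient method for feedforward neural networks. *Neurocomputing*, 74, 2368–2376. Statements and numbering cited here follow the manuscript version.
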